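# Pilot Deployments for Mutual Information Sensor Placement: Tight Sample Complexity and Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensor placements in Gaussian processes (GPs) are usually optimized on a model learned from a pilot deployment. A long-standing objection to the *mutual information* criterion is that it needs more pilot data than the entropy criterion. We determine how much it needs. Suppose there are $n$ locations, and every reading has variance at most $B$ times the variance of the sensor noise. To place $k$ sensors within $k\varepsilon$ of the optimal mutual information,

$$\Theta\!\left(n\min\left\{1,\ \frac{B\log^2(1/\varepsilon)}{\log^2 n}\right\}\right)$$

independent snapshots of the field are necessary and sufficient, whenever $k/\varepsilon^2$ is polynomially smaller than $n$. Entropy needs only $O(k\varepsilon^{-2}\log n)$ snapshots. Mutual information is thus exponentially more expensive, yet it can be optimized long before the empirical covariance becomes invertible. Our estimator runs in polynomial time and preserves the $(1-1/e)$ guarantee of the greedy algorithm. With $o(n/\log^2 n)$ snapshots, no method guarantees any constant factor. Refining the discretization removes the difficulty only once each candidate location has on the order of $1/\varepsilon$ close neighbors.

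**Keywords:** Gaussian processes, sensor placement, mutual information, sample complexity, minimax lower bounds

## 1. Introduction

Before a monitoring network is installed, the phenomenon is often recorded for a while by a dense temporary network. A covariance is learned from this *pilot deployment*, and the permanent sensors are placed by optimizing a criterion on it. Two common criteria are the entropy of the chosen locations and their mutual information with all other locations (Caselton and Zidek, 1984). For a known covariance and a fine discretization, Krause et al. (2008) proved that greedy selection achieves a $(1-1/e)$ fraction of the optimal mutual information, up to a small additive loss per sensor.

Whether the covariance can be treated as known is disputed. Caselton et al. (1992) preferred entropy, because it involves only the selected locations, whereas mutual information involves the joint law of the whole field. Krause et al. (2008, Sections 3.2 and 7.1.2) replied that modern estimation methods make this concern less serious. To our knowledge, the quantitative question behind this exchange has not been posed: *how long must a pilot be before it supports a near-optimal mutual information placement?*

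We answer it assuming only that sensors are noisy and variances are bounded. The criterion depends on the inverse of an $n\times n$ covariance matrix, which suggests that $n$ snapshots are needed. Sensor noise keeps that inverse bounded, which suggests that very few are needed. For fixed accuracy and noise level, the answer is of order $n/\log^2 n$.

Our contributions are the following:

- We find the required pilot length up to a constant factor, jointly in the number of locations, the signal-to-noise ratio and the accuracy. At high signal-to-noise ratio we also find the constant.
- We give a polynomial-time estimator that attains this length. It is accurate for all placements simultaneously, and needs no sparsity, stationarity or bound on the condition number.
- We prove that asymptotically shorter pilots do not support any constant-factor approximation, regardless of computation.
- We find how fine the discretization must be for mutual information to become as cheap as entropy.

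Section 2 sets up the model, and Section 3 states the main theorem. Section 4 presents the algorithm, and Section 5 the lower bounds. Section 6 discusses related work. All proofs are in Appendix A.

## 2. Gaussian Processes and Pilot Deployments

Logarithms are natural. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. The letters $c,C$ denote positive absolute constants.

### 2.1 Modeling Noisy Sensors

Let $\mathcal V=\mathcal S\cup\mathcal U$ be a set of $n$ locations, where permanent sensors may be placed only in $\mathcal S$. The readings $\mathcal X_{\mathcal V}$ are Gaussian with mean zero and covariance $\Sigma$. We choose units so that every sensor has independent noise of variance at least one. The covariance then lies in the class

$$\mathcal C(n,B)=\{\Sigma:\ \Sigma\succeq I,\ \ \Sigma_{yy}\le B\text{ for all }y\in\mathcal V\}.$$

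We call $B$ the signal-to-noise ratio. The largest eigenvalue of $\Sigma$ can be of order $nB$, as it is for fields with long-range correlation.

### 2.2 Placement Criteria

Let $\Omega=\Sigma^{-1}$. Among sets of a given size, the entropy of $\mathcal X_{\mathcal A}$ equals $\frac12\log\det\Sigma_{\mathcal{AA}}$ plus a constant. The covariance of $\mathcal X_{\mathcal A}$ given all other readings is $(\Omega_{\mathcal{AA}})^{-1}$, so

$$\mathrm{MI}(\mathcal A)=I(\mathcal X_{\mathcal A};\mathcal X_{\mathcal V\setminus\mathcal A})=\tfrac12\log\det\Sigma_{\mathcal{AA}}+\tfrac12\log\det\Omega_{\mathcal{AA}}.\tag{1}$$

This function is submodular (Krause et al., 2008, Lemma 3). Let OPT be its maximum over the $k$-element subsets of $\mathcal S$. We call MI *$\varepsilon'$-monotonic* if $\mathrm{MI}(\mathcal A\cup y)\ge \mathrm{MI}(\mathcal A)-\varepsilon'$ for all $y\in\mathcal S$ and $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|\le 2k$.

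### 2.3 Pilot Complexity

A *pilot of length $m$* consists of $m$ independent snapshots from $\mathcal N(0,\Sigma)$. A *placement rule* maps the pilot to a set $\hat{\mathcal A}\subseteq\mathcal S$ of size $k$. It may use randomness and unlimited computation.

The *pilot complexity* $m^*(n,k,B,\varepsilon)$ is the least $m$ such that, for every $\mathcal S$ with $|\mathcal S|\ge k$, some rule satisfies

$$\Pr\big[\mathrm{MI}(\hat{\mathcal A})\ge \mathrm{OPT}-k\varepsilon\big]\ge \tfrac23\qquad\text{for all }\Sigma\in\mathcal C(n,B).$$

## 3. The Cost of a Placement Criterion

### 3.1 Entropy and the Empirical Covariance

Call a symmetric matrix $\hat M$ *$(k,\zeta)$-accurate* for $M$ if

$$(1-\zeta)M_{\mathcal{AA}}\preceq\hat M_{\mathcal{AA}}\preceq(1+\zeta)M_{\mathcal{AA}}\qquad\text{whenever }|\mathcal A|\le k.$$

By (1), it suffices to estimate $\Sigma$ and $\Omega$ in this sense. The two estimates need not be inverses of each other.

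**Lemma 1** *Let $0<\varepsilon\le1$, and let $\hat\Sigma,\hat\Omega$ be $(k,\varepsilon/4)$-accurate for $\Sigma,\Omega$. Put $F(\mathcal A)=\frac12\log\det\hat\Sigma_{\mathcal{AA}}+\frac12\log\det\hat\Omega_{\mathcal{AA}}$. A placement that maximizes $F$ has $\mathrm{MI}\ge\mathrm{OPT}-k\varepsilon$. If MI is $\varepsilon'$-monotonic, then $k$ greedy steps on $F$ give a placement with*

$$\mathrm{MI}\ge(1-1/e)\big(\mathrm{OPT}-k(\varepsilon+\varepsilon')\big).$$

Standard Wishart estimates provide a baseline.

**Proposition 2** *Let $\Sigma$ be positive definite, $0<\varepsilon\le 1$, and $\nu=\lceil Ck\varepsilon^{-2}\log n\rceil$. Let $\hat\Sigma$ be the empirical covariance of $m$ snapshots. Each of the following holds with probability at least $1-2/n$.*

*(a) If $m\ge\nu$, then $\hat\Sigma$ is $(k,\varepsilon/4)$-accurate for $\Sigma$.*

*(b) If $m\ge n+\nu$, then $\frac{m-n+k}{m}\hat\Sigma^{-1}$ is $(k,\varepsilon/4)$-accurate for $\Omega$.*

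Hence $\nu$ snapshots suffice to optimize entropy within $k\varepsilon$, and $n+\nu$ suffice for mutual information. For $m<n$, the matrix $\hat\Sigma$ is singular and cannot be substituted into (1).

### 3.2 Mutual Information

Our main result is the following.

**Theorem 3** *Fix $\gamma\in(0,1)$, and let $n$ be sufficiently large in terms of $\gamma$. Suppose that $B\ge2$, $0<\varepsilon\le1/256$ and $k/\varepsilon^2\le n^{1-\gamma}$. Put $\rho=B\log^2(1/\varepsilon)/\log^2 n$. Then*

$$c\,n\min\{1,\rho\}\ \le\ m^*(n,k,B,\varepsilon)\ \le\ C_\gamma\, n\min\{1,\rho\},$$

*where $C_\gamma$ depends only on $\gamma$. Along any sequence of such parameters with $n\to\infty$ and $\rho\to\infty$, we have $m^*=(1+o(1))n$.*

In this range, placing one sensor takes as much data as placing $n^{1-\gamma}\varepsilon^2$ of them, up to a constant factor. Also, more precise sensors require a *longer* pilot. For fixed $\varepsilon$, the length grows linearly in $B$ until $B$ is of order $\log^2 n$. Far beyond that point, inverting the empirical covariance is asymptotically optimal.

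## 4. Placement from a Short Pilot

### 4.1 The Algorithm

We approximate the inverse by a polynomial and estimate each matrix power without bias, as Kong and Valiant (2018) do for regression. Sampling error limits the degree to $O(\log n)$, and a polynomial of that degree can invert a matrix of condition number $O(\log^2 n)$. The condition number of $\Sigma$ may be far larger. We therefore spend half of the pilot on a preconditioner, which reduces the condition number to $O(nB/m)$. Equating these two quantities explains the rate.

Below, $T_p$ is the Chebyshev polynomial of degree $p$, and $C_0\ge1$ is the absolute constant in fact (F2) of Appendix A.

> **Algorithm 1:** Estimating mutual information from a short pilot.
>
> **Input:** $2m$ snapshots with $m\le n$, the bound $B$, and a divisor $p$ of $m$.
>
> **Output:** Matrices $\hat\Sigma,\hat\Omega$ for use in Lemma 1.
>
> 1. Let $\hat\Sigma$ be the empirical covariance of the first $m$ snapshots. Set $\lambda=100C_0^2nB/m$, $\kappa=6\lambda$ and $R=2(\hat\Sigma+\lambda I)$.
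> 2. Multiply the other $m$ snapshots by $R^{-1/2}$. Split them into $p$ equal batches, with empirical covariances $G_1,\dots,G_p$.
> 3. Let $U_0=I$. For $1\le j<p$, let $U_j$ be the average of $G_{i_1}\cdots G_{i_j}$ over all ordered tuples of distinct indices.
> 4. Define $q(x)=\sum_{j<p}q_jx^j$ by $1-xq(x)=T_p(1+1/\kappa-x)/T_p(1+1/\kappa)$.
> 5. Return $\hat\Sigma$ and $\hat\Omega=R^{-1/2}\big(\sum_j q_jU_j\big)R^{-1/2}$.

Each $U_j$ is symmetric, since reversing a tuple transposes its product. To compute it, put $P_\emptyset=I$ and $P_E=\sum_{i\in E}G_iP_{E\setminus i}$ for nonempty $E\subseteq\{1,\dots,p\}$. Then $U_j=\frac{(p-j)!}{p!}\sum_{|E|=j}P_E$. This takes $O(p2^pn^3)$ operations, which is polynomial for $p=O(\log n)$.

### 4.2 An Accuracy Bound

The preconditioned snapshots have covariance $\Gamma=R^{-1/2}\Sigma R^{-1/2}$. The first step controls both its spectrum and its trace.

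**Lemma 4** *For $\Sigma\in\mathcal C(n,B)$, with probability at least $1-2e^{-cm}$, we have $\kappa^{-1}I\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le m$.*

The next lemma is the main step. Its bound grows only exponentially in the degree, which permits a degree of order $\log n$. It also covers very high moments, which permits a union bound over all placements.

**Lemma 5** *There is an absolute constant $C_1\ge1$ with the following property. Form $U_j$ from $m$ independent samples of $\mathcal N(0,\Gamma)$, where $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le m$. Then, for every unit vector $u$ and every even integer $\ell$ with $2\le \ell\le m/p$,*

$$\big\|u^T(U_j-\Gamma^j)u\big\|_{L^\ell}\le C_1^{\,j}\sqrt{\ell/m}.$$

**Theorem 6** *Under the assumptions of Theorem 3, let $p=\lfloor\gamma\log n/(4\log(5C_1))\rfloor$. Let $m$ be the least multiple of $p$ with*

$$m\ge600C_0^2\,nB\log^2(16/\varepsilon)/p^2.$$

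*If $m\le n$, then both outputs of Algorithm 1 are $(k,\varepsilon/4)$-accurate with probability $1-o(1)$, uniformly over $\mathcal C(n,B)$.*

Together with Lemma 1, this gives the greedy guarantee in polynomial time from a pilot of optimal order.

## 5. Lower Bounds

### 5.1 Hiding the Best Locations

We construct fields in which some locations are better predicted by the rest of the field than others. The law of the pilot depends on which locations these are only through a rational function $\psi$, evaluated far from zero. The advantage of these locations is governed by $\psi(0)$. We therefore need a function that is substantial at zero and negligible far away.

**Lemma 7** *For $a\ge0$ and integers $D\ge8$, $p\ge1$, there is a function $\psi(z)=\sum_{j=0}^p c_j/(1+z/z_j)$, positive on $[0,\infty)$, such that*

$$z_j\ge a^2+\frac1D,\qquad\sum_j|c_j|\le\frac12,\qquad\sum_{j:\,c_j<0}|c_j|\le\frac1{2D},$$

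$$\psi(0)\ge\frac{e^{-\pi a}}{16(1+Da^2)},\qquad\psi(z)\le2^{-p}\ \text{ for }z\ge p^2.$$

Any field with $\Sigma\succeq I$ can be written as a signal $f\sim\mathcal N(0,\Sigma-I)$ plus independent white noise of variance one. Call two locations $y,z$ *twins* if $f_y=f_z$ almost surely. All our lower bounds follow from one construction.

**Proposition 8** *Fix $\gamma\in(0,1)$, $\delta\in(0,\frac12]$ and an integer $D\ge8$, and let $n$ be sufficiently large in terms of these. Let $a\ge0$ and $b\ge1/D$. Let $k\ge1$ and $r\ge0$ be integers with $k(r+1)\le n^{1-\gamma}$. Put*

$$p=\lceil5\log n\rceil,\quad L=1+\frac{512p^2}{\delta^2(a^2+1/D)},\quad h=\Big\lceil\frac Lb\Big\rceil,\quad N=\Big\lfloor\frac{n-Dk(r+1)}h\Big\rfloor,\quad\eta=\sqrt{\frac kn}\log^2n.$$

*Fix $Dk$ disjoint groups of $r+1$ locations, and let $\mathcal J$ contain one location from each group. For every rule that selects $k$ locations from a pilot of length at most $(1-\delta)N$, there are $\Sigma\succeq I$ and a $k$-element set $\omega\subset\mathcal J$ such that:*

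*(i) Locations within a group are twins, and their readings have variance at most $2$. All other readings have variance at most $1+b$.*

*(ii) There are numbers $\mu$ and $\Delta\ge e^{-\pi a}/\big(64(r+1)(1+Da^2)\big)$ such that, for all $\mathcal A\subset\mathcal J$ and $y\in\mathcal J\setminus\mathcal A$,*

$$\big|\mathrm{MI}(\mathcal A\cup y)-\mathrm{MI}(\mathcal A)-\mu-\Delta\mathbf 1[y\in\omega]\big|\le\eta.$$

*If $r=0$, then $0\le\mu\le1/(4D)$.*

*(iii) With probability at least $0.7$, the rule selects fewer than $4k/D$ locations of $\omega$.*

By (ii), MI is almost additive on $\mathcal J$. Optimizing it there would be easy if $\Sigma$ were known, so the difficulty is purely statistical.

### 5.2 No Constant Factor from Shorter Pilots

A shorter pilot cannot even support a weak multiplicative guarantee. This remains true when sensors may be placed anywhere and the optimum is large.

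**Theorem 9** *Fix $\alpha,\gamma\in(0,1)$. Let $n$ be sufficiently large, $k\le n^{1-\gamma}$ and $\mathcal S=\mathcal V$. For every rule that uses at most $c\alpha^2n/\log^2n$ snapshots, there is a $\Sigma\in\mathcal C(n,2)$ with $\mathrm{OPT}\ge k/65$ such that*

$$\Pr\big[\mathrm{MI}(\hat{\mathcal A})\le\alpha\,\mathrm{OPT}\big]\ge0.7.$$

Consider fixed $B\ge 2$, $k\le n^{1-\gamma}$, and instances with $\mathrm{OPT}\ge k/65$. By Theorems 3 and 9, the best achievable fraction of OPT tends to $0$ if $m\log^2n/n\to0$, and to $1$ if $m\log^2n/n\to\infty$.

### 5.3 Finer Discretizations

Krause et al. (2008, Lemma 5) obtain approximate monotonicity by giving each candidate location a close neighbor in $\mathcal U$. We now ask whether such neighbors also shorten the pilot. Call a field *$r$-oversampled* if every $y\in\mathcal S$ has $r$ known locations $z\in\mathcal U$ with $\mathbb E(f_y-f_z)^2\le1/r$. For $r=0$ this is no restriction.

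**Theorem 10** *Under the assumptions of Theorem 3, restrict $\mathcal C(n,B)$ to $r$-oversampled fields.*

*(a) If $r\ge2/\varepsilon$, the pilot complexity is $O(k\varepsilon^{-2}\log n)$.*

*(b) If $r+1\le1/(256\varepsilon)$, the pilot complexity is at least*

$$c\,n\min\left\{1,\ \frac{B\log^2\big(1/((r+1)\varepsilon)\big)}{\log^2n}\right\}.$$

*For $r\ge1$, this holds even if the neighbors are twins and MI is exactly monotonic on subsets of $\mathcal S$.*

One twin per candidate suffices for the greedy guarantee, but on the order of $1/\varepsilon$ neighbors are needed for a short pilot. With that many neighbors, the two criteria agree up to a constant and an error of at most $k\varepsilon/2$.

## 6. Related Work

### 6.1 Placement with Model Uncertainty

Caselton et al. (1992) treat an unknown covariance with a conjugate prior. Zhu and Stein (2006) and Zimmerman (2006) design for parameter estimation and prediction together. Krause et al. (2008, Section 6.2) average MI over a prior, and Krause and Guestrin (2007) bound the exploration needed to learn kernel parameters. These approaches assume a prior or a parametric family. Our lower bounds show that some assumption beyond noisy sensors and bounded variances is necessary for short pilots. The observation behind Theorem 10(a), that MI with noise approaches the entropy criterion on fine grids, also appears in Beck and Guillas (2016).

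### 6.2 Estimating Conditional Variances

The closest statistical results concern estimating a single entry of $\Omega$, or the residual variance of a regression. For unrestricted covariances, linearly many samples are needed (Eldan, 2015; Kong and Valiant, 2018). Verzelen and Gassiat (2018) showed that an unknown covariance prevents consistent estimation when the sample size is polynomially smaller than the dimension.

Kong and Valiant (2018) obtained upper and lower bounds of the form $n^{1-c(\varepsilon)}$ when the covariance and the regression vector have bounded norm. Combining polynomial approximation with unbiased estimates of matrix powers for this purpose is their idea. Their bias bound scales with $\|\Sigma\|$, and their sampling error carries a factor $j^{O(j)}$ at degree $j$. Their theorem therefore gives no sublinear guarantee on $\mathcal C(n,B)$. Theorem 6 removes the dependence on $\|\Sigma\|$, has an error that grows as $C^j$, and controls all principal submatrices of size $k$ at once. Our lower bounds match it up to constants, and they apply to selecting a placement, which does not require estimating its value.

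### 6.3 Related Techniques

Polynomial approximation saves one logarithm in estimating discrete entropy (Jiao et al., 2015; Wu and Yang, 2016). Savings of about two logarithms have recently appeared in quantum spectrum estimation (Pelecanos et al., 2026; Bakshi et al., 2026), where Fanizza et al. (2026) prove lower bounds by comparing mixtures of states.

Our subset recursion comes from color coding (Alon et al., 1995). Preconditioning by a regularized random approximation is standard in numerical linear algebra (Avron et al., 2017). Our lower bound reweights a prior so that it cancels the normalizing constant of the likelihood. This general device plays the role that Poissonization plays for discrete distributions, and we do not claim it as new.

## 7. Future Work

Our results are asymptotic and worst-case. The constants in Theorem 6 are large, and we do not claim that Algorithm 1 improves on existing practice for networks of a few hundred nodes. The constant in the sublinear regime remains open, as does the case where $k$ is proportional to $n$.

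We also assumed that each snapshot covers all locations. The lower bounds apply equally to pilots that observe fewer locations at a time, but such pilots may have to be much longer.

## 8. Conclusions

With noisy sensors and bounded variances, placing a fixed number of sensors to fixed accuracy takes $O(\log n)$ snapshots for entropy and $\Theta(n/\log^2n)$ for mutual information. The objection of Caselton et al. (1992) is therefore correct in the worst case, even on discretizations that make the criterion monotonic. Still, a vanishing fraction of the data needed to invert the empirical covariance is enough to recover the greedy guarantee in polynomial time.

## Appendix A. Proofs

We use the following standard facts. Here $Z$ denotes a matrix or vector of independent standard Gaussians, and $t\ge0$.

**(F1)** If $Z$ is $d_1\times d_2$ with $d_1\ge d_2$, then with probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt{d_2}+t$ of $\sqrt{d_1}$ (Davidson and Szarek, 2001).

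**(F2)** If $Z$ is $n\times m$ and $M\succeq0$, then with probability at least $1-2e^{-t^2}$,

$$\sup_{|u|\le1}\Big||Z^TM^{1/2}u|-\sqrt m\,|M^{1/2}u|\Big|\le C_0\big(\sqrt{\operatorname{tr}M}+t\sqrt{\|M\|}\big).$$

This is the matrix deviation inequality of Liaw et al. (2017), applied to an ellipsoid.

**(F3)** For a polynomial $g$ and $\ell\ge2$, we have $\|g(Z)-\mathbb Eg(Z)\|_{L^\ell}\le2\sqrt\ell\,\big\||\nabla g(Z)|\big\|_{L^\ell}$ (Pisier, 1986).

**(F4)** The unit sphere of a $d$-dimensional space contains a set of at most $9^d$ points on which every quadratic form attains at least half of its maximal absolute value on the sphere. Any $1/4$-net has this property.

**(F5)** Any norm of a centered Gaussian vector with covariance $\preceq I$ is stochastically dominated by the same norm of $Z$ (Anderson, 1955).

**(F6)** For $w_1,\dots,w_m\in[0,1]$, we have $|\sum_i w_i(Z_i^2-1)|\le2\sqrt{mt}+2t$ with probability at least $1-2e^{-t}$ (Laurent and Massart, 2000).

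**Proof [Lemma 1]** For a matrix $M$ that is positive definite on $\mathcal A\cup y$,

$$\frac{\det M_{\mathcal A\cup y,\mathcal A\cup y}}{\det M_{\mathcal{AA}}}=\min\{x^TMx:\ \operatorname{supp}x\subseteq\mathcal A\cup y,\ x_y=1\}.\tag{2}$$

So for $|\mathcal A|<k$, a marginal gain of $F$ minus the corresponding gain of MI lies in $[\log(1-\varepsilon/4),\log(1+\varepsilon/4)]$. This interval has length at most $\varepsilon$. Summing $k$ gains proves the first claim.

For the second claim we follow Nemhauser et al. (1978). Let $\mathcal A_i$ be the greedy set after $i<k$ steps, and let $\mathcal A^*$ be optimal. Let $\beta_i\ge-\varepsilon'$ be the largest true gain at $\mathcal A_i$, and put $j=|\mathcal A^*\setminus\mathcal A_i|$. Since $|\mathcal A_i\setminus\mathcal A^*|\le j$,

$$\mathrm{OPT}-j\varepsilon'\le\mathrm{MI}(\mathcal A_i\cup\mathcal A^*)\le\mathrm{MI}(\mathcal A_i)+j\beta_i.$$

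Thus $\mathrm{OPT}-\mathrm{MI}(\mathcal A_i)\le k(\beta_i+\varepsilon')$. The chosen location has true gain at least $\beta_i-\varepsilon$. Therefore $d_i=\mathrm{OPT}-k(\varepsilon+\varepsilon')-\mathrm{MI}(\mathcal A_i)$ satisfies $d_{i+1}\le(1-1/k)d_i$. This proves the claim if $d_0\ge0$. Otherwise the claim follows from $\mathrm{MI}\ge0$. ∎

**Proof [Proposition 2]** It suffices to treat $|\mathcal A|=k$. The matrix $m\hat\Sigma_{\mathcal{AA}}$ is Wishart with scale $\Sigma_{\mathcal{AA}}$ and $m$ degrees of freedom. For $m\ge n$, the matrix $m((\hat\Sigma^{-1})_{\mathcal{AA}})^{-1}$ is Wishart with scale $(\Omega_{\mathcal{AA}})^{-1}$ and $m-n+k$ degrees of freedom (Muirhead, 1982, Theorem 3.2.10).

Apply (F1) with $t^2=2(k+1)\log n$. For $C$ large, each Wishart matrix lies between $(1-\varepsilon/20)^2$ and $(1+\varepsilon/20)^2$ times its mean, except with probability $2n^{-k-1}$. Take a union bound over $\mathcal A$, and invert the inequalities for (b). ∎

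**Proof [Lemma 4]** Put $H=\Sigma+\lambda I$ and $M=H^{-1/2}\Sigma H^{-1/2}$. Then $\|M\|\le1$ and $\operatorname{tr}M\le nB/\lambda=m/(100C_0^2)$. By (F2) with $t=\sqrt m/(10C_0)$, with the stated probability,

$$\Big|\sqrt{x^T\hat\Sigma x}-\sqrt{x^T\Sigma x}\Big|\le\tfrac15\sqrt{x^THx}\qquad\text{for all }x.$$

Adding $\lambda|x|^2$ under both roots on the left cannot increase their difference. Hence $\frac{16}{25}H\preceq\hat\Sigma+\lambda I\preceq\frac{36}{25}H$, and so $H\preceq R\preceq3H$.

Since $\Sigma\succeq I$ and $\lambda\ge1$, we obtain $\Sigma\preceq R\preceq6\lambda\Sigma$, which is the spectral bound. Since $R\succeq\lambda I$, we also have $\operatorname{tr}\Gamma\le nB/\lambda\le m$. ∎

**Proof [Lemma 5]** The case $j=0$ is trivial. For $j\ge 1$, we compare $U_j$ with a power of the pooled covariance $\bar G=\frac1p\sum_iG_i$.

Let $M_1,\dots,M_\ell$ be monomials in independent standard Gaussians. By Wick's formula, $\mathbb E\prod_iM_i$ counts the perfect matchings of their factors in which matched factors are the same variable. By inclusion–exclusion, $\mathbb E\prod_i(M_i-\mathbb EM_i)$ counts those matchings in which no $M_i$ is matched entirely within itself. In particular, it is nonnegative. Expanding the $\ell$-th power now shows that, *among polynomials with nonnegative coefficients, the $\ell$-th central moment is nondecreasing in every coefficient.*

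Work in an orthonormal eigenbasis of $\Gamma$, with signs chosen so that $u$ has nonnegative entries. Write the samples as the columns of $\Gamma^{1/2}Z$. Then $g_0=u^TU_ju$ and $g=u^T\bar G^ju$ are polynomials in $Z$ with nonnegative coefficients.

The polynomial $g$ averages $u^TG_{i_1}\cdots G_{i_j}u$ over all $p^j$ tuples. The polynomial $g_0$ averages it over the tuples of distinct indices, whose number is $p!/(p-j)!\ge(p!)^{j/p}\ge(p/e)^j$. So every coefficient of $g_0$ is at most the corresponding coefficient of $e^jg$. As $\ell$ is even,

$$\|g_0-\mathbb Eg_0\|_{L^\ell}\le e^j\|g-\mathbb Eg\|_{L^\ell}.$$

Independence of the batches gives $\mathbb Eg_0=u^T\Gamma^ju$.

Put $W=\Gamma^{1/2}Z/\sqrt m$. Then $g=u^T(WW^T)^ju$, so $|\nabla_Z g|\le2j\|W\|^{2j-1}/\sqrt m$. By (F2), $\|W\|\le1+C_0+C_0t/\sqrt m$ except with probability $2e^{-t^2}$. The $L^{2m}$ norm of $\|W\|$ is therefore at most an absolute constant $C$. Since $(2j-1)\ell\le2m$, (F3) yields

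$$\|g_0-\mathbb Eg_0\|_{L^\ell}\le4j\,e^jC^{2j-1}\sqrt{\ell/m}\le C_1^{\,j}\sqrt{\ell/m}.\qquad∎$$

**Proof [Theorem 6]** We have $m\ge n/\log^2n$, so Proposition 2(a) applies to $\hat\Sigma$. Condition on the first $m$ snapshots, and assume the conclusion of Lemma 4. Note that $R^{-1/2}\Gamma^{-1}R^{-1/2}=\Omega$ and $R^{-1}\preceq\Omega$.

*Bias.* Since $\kappa\ge6$, we have $T_p(1+1/\kappa)\ge\frac12(1+\sqrt{2/\kappa})^p\ge\frac12e^{p/\sqrt\kappa}$. The choice of $m$ gives $p/\sqrt\kappa\ge\log(16/\varepsilon)$. As $|T_p|\le1$ on $[0,1]$, it follows that $|1-xq(x)|\le\varepsilon/8$ on $[1/\kappa,1]$. Hence

$$(1-\varepsilon/8)\,\Omega\preceq R^{-1/2}q(\Gamma)R^{-1/2}\preceq(1+\varepsilon/8)\,\Omega.\tag{3}$$

*Sampling error.* The absolute coefficients of $1+1/\kappa-x$ sum to at most $7/3$. By induction on the Chebyshev recurrence, those of $T_p(1+1/\kappa-x)$ sum to at most $5^p$. Thus $\sum_j|q_j|\le5^p$.

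Let $E=\sum_jq_j(U_j-\Gamma^j)$, and let $\ell$ be the least even integer with $\ell\ge(k+1)\log(9n)$. Then $\ell/m\le C\varepsilon^2n^{-\gamma}\log^3n$, so $\ell\le m/p$ for large $n$. By Lemma 5 and Markov's inequality, each unit vector $u$ satisfies

$$|u^TEu|\le e(5C_1)^p\sqrt{\ell/m}\le C\varepsilon n^{-\gamma/4}\log^{3/2}n\le\varepsilon/16,$$

except with probability $e^{-\ell}$.

Apply this to the set given by (F4) in each subspace $R^{-1/2}\mathbb R^{\mathcal A}$ with $|\mathcal A|=k$. There are at most $(9n)^k$ points in total. So with probability at least $1-1/(9n)$, every $x$ with at most $k$ nonzero entries satisfies

$$|x^TR^{-1/2}ER^{-1/2}x|\le\tfrac\varepsilon8\,x^TR^{-1}x\le\tfrac\varepsilon8\,x^T\Omega x.$$

Combining this with (3) proves the theorem. ∎

**Proof [Lemma 7]** Expand in partial fractions:

$$\chi(z)=\frac1{1+Dz}\prod_{j=1}^p\frac1{1+z/j^2}=\sum_{j=0}^p\frac{d_j}{1+z/t_j},\qquad t_0=\frac1D,\quad t_j=j^2\ \ (j\ge1).$$

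Here $d_0=\prod_{j\ge1}(1-1/(Dj^2))^{-1}>0$. For $j\ge1$,

$$|d_j|=\frac1{Dj^2-1}\cdot\frac{2(p!)^2}{(p-j)!\,(p+j)!}\le\frac4{Dj^2}.$$

Thus $\sum_{j\ge1}|d_j|\le7/D$. Since $\sum_jd_j=\chi(0)=1$, we also have $\sum_j|d_j|\le1+14/D\le8$.

Set $\psi(z)=\chi(a^2+z)/16$. Then $z_j=t_j+a^2$ and $c_j=d_jt_j/(16z_j)$, which gives the first three bounds. The bound on $\psi(0)$ follows from $\prod_{j\ge1}(1+a^2/j^2)=\sinh(\pi a)/(\pi a)\le e^{\pi a}$. For $z\ge p^2$, each of the $p$ factors in the product is at most $1/2$. ∎

**Proof [Proposition 8]** A rule may ignore snapshots, so assume that $m=\lfloor(1-\delta)N\rfloor$. Put $s=Dk$ and $d=s(p+1)$, and identify $\mathcal J$ with $\{1,\dots,s\}$. All asymptotic estimates below depend only on $\gamma,\delta,D$. We have $h=O(\log^2n)$. Hence $N$ and $m$ are at least of order $n/\log^2n$, and $d=o(N)$.

*Step 1: a prior on a smaller model.* Take $\psi$ from Lemma 7, and write $c_j^\pm=\max\{\pm c_j,0\}$. Put

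$$\beta=\frac{16p^2}{\delta^2N},\qquad\alpha_j=\frac\beta{z_j},\qquad\varphi_\pm=1+\sum_jc_j^\pm.$$

Then $\varphi_+-\varphi_-=\psi(0)$, $\varphi_+\le3/2$ and $\varphi_-\le1+1/(2D)$.

Let $\omega\subset\mathcal J$ have size $k$ or be empty. Set $b_{ij}=(c_j^+)^{1/2}$ for $i\in\omega$, and $b_{ij}=(c_j^-)^{1/2}$ for $i\notin\omega$. For an $N\times d$ matrix $g$ with columns $g_{ij}$, where $1\le i\le s$ and $0\le j\le p$, define

$$w_{ij}=(\sqrt{\alpha_j}\,g_{ij},\ b_{ij}e_i)\in\mathbb R^N\times\mathbb R^s,\qquad\Lambda=I+\sum_{i,j}w_{ij}w_{ij}^T.$$

Draw $g$ with density proportional to $(\det\Lambda)^{-m/2}e^{-|g|^2/2}$. This is integrable because $\det\Lambda\ge1$. Given $g$, draw $m$ independent columns from $\mathcal N(0,\Lambda^{-1})$. Let $X$ consist of the first $N$ rows of the resulting matrix. Let $Y$ consist of the last $s$ rows, $y_1,\dots,y_s\in\mathbb R^m$. Call the joint law $\mathbb P_\omega$.

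The determinant in the prior cancels the one in the likelihood. The joint density is thus proportional to

$$\exp\Big(-\tfrac12|X|^2-\tfrac12|Y|^2-\tfrac12\sum_{i,j}\big(|g_{ij}|^2+|\sqrt{\alpha_j}X^Tg_{ij}+b_{ij}y_i|^2\big)\Big).$$

Put $H_j=(I+\alpha_jX^TX)^{-1}$. Completing the square shows that, given $(X,Y)$, the $g_{ij}$ are independent, with

$$g_{ij}\sim\mathcal N\big(-\sqrt{\alpha_j}\,b_{ij}XH_jy_i,\ (I+\alpha_jXX^T)^{-1}\big).\tag{4}$$

Integrating them out, the density of $(X,Y)$ is

$$\pi_\omega(X,Y)\ \propto\ e^{-|X|^2/2}\prod_j(\det H_j)^{s/2}\,\exp\Big(-\tfrac12\sum_{i=1}^sy_i^T\Phi y_i-Q_\omega\Big),\tag{5}$$

where

$$\Phi=I+\sum_jc_j^-H_j,\qquad Q_\omega=\tfrac12\sum_{i\in\omega}y_i^T\psi(\beta X^TX)\,y_i\ \ge0.$$

*Step 2: the data do not reveal $\omega$.* Under every $\mathbb P_\omega$, with probability $1-o(1)$,

$$\|Y\|\le2\sqrt N\qquad\text{and}\qquad\beta X^TX\succeq p^2I.\tag{6}$$

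To see this, condition on $g$. The first bound follows from $\Lambda^{-1}\preceq I$, (F5) and (F1).

For the second bound, note that $\Lambda$ fixes $(u,0)$ whenever $u$ is orthogonal to all $g_{ij}$. Such $u$ form a subspace of dimension at least $N-d$. The projections of the columns of $X$ onto it are independent standard Gaussians. By (F1), with probability $1-o(1)$, the least singular value of $X$ is at least

$$\sqrt{N-d}-\sqrt m-\delta\sqrt N/8\ \ge\ \delta\sqrt N/4.$$

This proves (6).

On the event (6), we have $Q_\omega\le2kN2^{-p}=o(1)$. By (5),

$$\pi_\omega=\frac{\pi_\emptyset\, e^{-Q_\omega}}{\mathbb E_\emptyset e^{-Q_\omega}}\ge\pi_\emptyset\, e^{-Q_\omega}.$$

The total variation distance therefore satisfies

$$\mathrm{TV}(\pi_\omega,\pi_\emptyset)\le\mathbb E_\emptyset\big[1-e^{-Q_\omega}\big]=o(1).\tag{7}$$

*Step 3: the spectrum of $\Lambda$.* We bound $\|g\|$ using (4). By (F5) and (F1), the centered part of $g$ has norm at most $3\sqrt N$ with probability $1-o(1)$.

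For the conditional mean, note that $\|\sqrt{\alpha_j}XH_j\|\le\frac12$, because $t/(1+t^2)\le\frac12$. The $s$ columns of the mean with index $j$ therefore form a block of norm at most $\frac12\|Y\||c_j|^{1/2}$. Summing the squared norms of the blocks, the mean has squared norm at most $\|Y\|^2/8$, which is at most $N$ on (6).

Hence $\|g\|\le4\sqrt N$ with probability $1-o(1)$. In that case, for all $(u,u')\in\mathbb R^N\times\mathbb R^s$,

$$(u,u')^T\Lambda(u,u')\le\big(1+2\max_j\alpha_j\|g\|^2\big)|u|^2+\Big(1+2\sum_j|c_j|\Big)|u'|^2\le L|u|^2+2|u'|^2.\tag{8}$$

*Step 4: the candidates have almost equal variances.* Let $K$ be the lower right $s\times s$ block of $\Lambda^{-1}$. Put $v=\operatorname{tr}(\Phi^{-1})/m$. Since $I\preceq\Phi\preceq\varphi_-I$, we have $1/\varphi_-\le v\le1$.

By (5), under $\mathbb P_\emptyset$ and given $X$, the rows $y_i$ are independent $\mathcal N(0,\Phi^{-1})$ vectors. So $Y^Tu\sim\mathcal N(0,\Phi^{-1})$ for every unit $u\in\mathbb R^s$. Apply (F6) with $t=3s+\log n$ to the points given by (F4). With probability $1-o(1)$,

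$$\|YY^T/m-vI\|\le C\sqrt{(s+\log n)/m}=o(\eta).$$

This event depends only on $(X,Y)$. By (7), it has probability $1-o(1)$ under every $\mathbb P_\omega$.

Given $g$, the columns of $Y$ are independent $\mathcal N(0,K)$ vectors, with $K\preceq I$. By (F1), $\|YY^T/m-K\|=o(\eta)$ with probability $1-o(1)$. Consequently, with probability $1-o(1)$,

$$\|K-vI\|=o(\eta).\tag{9}$$

*Step 5: the field on $n$ locations.* To *spread* a variable $\xi$ over $t$ locations, assign them the readings

$$\xi\mathbf 1/\sqrt t+(I-\mathbf 1\mathbf 1^T/t)Z,$$

where $Z\in\mathbb R^t$ is a fresh standard Gaussian vector. Given $(x,x')\sim\mathcal N(0,\Lambda^{-1})$, spread each $\sqrt2\,x'_i$ over the $i$-th prescribed group. Spread each $\sqrt L\,x_l$ over its own set of $h$ further locations. Give all remaining locations independent standard Gaussian readings. Let $\Sigma$ be the resulting covariance.

After an orthogonal change of coordinates, this field consists of $(\sqrt L\,x,\sqrt2\,x')$ and independent standard Gaussians. Thus (8) implies $\Sigma\succeq I$. Since $\Lambda^{-1}\preceq I$, the variances are at most $(2+r)/(1+r)\le2$ in the prescribed groups, and at most $1+L/h\le1+b$ elsewhere. The difference of two readings in a group has variance exactly $2$, so their signals agree. This proves (i).

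The same change of coordinates gives

$$\Sigma_{\mathcal{JJ}}=\frac{2K+rI}{r+1},\qquad\Omega_{\mathcal{JJ}}=\frac{\frac12\operatorname{diag}(\varphi_i)+rI}{r+1},$$

where $\varphi_i=\varphi_+$ for $i\in\omega$ and $\varphi_i=\varphi_-$ otherwise. For $\Sigma_{\mathcal{JJ}}$, the ratio (2) is a Schur complement, so it lies between the extreme eigenvalues. Hence (1) and (9) give the estimate in (ii), with

$$\mu=\frac12\log\frac{(2v+r)(\varphi_-/2+r)}{(r+1)^2},\qquad\Delta=\frac12\log\frac{\varphi_++2r}{\varphi_-+2r}\ge\frac{\psi(0)}{4(r+1)}.$$

For $r=0$, we get $\mu=\frac12\log(v\varphi_-)\in[0,1/(4D)]$. So the pair $(\Sigma,\omega)$ satisfies (i) and (ii), with $\Sigma\succeq I$, with probability $1-o(1)$.

*Step 6: the rule misses $\omega$.* Choose $\omega$ uniformly among the $k$-element subsets of $\mathcal J$. Spreading turns $(X,Y)$ into a pilot from $\mathcal N(0,\Sigma)$, and this operation does not depend on $\omega$ or $g$.

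If $(X,Y)$ were drawn from $\pi_\emptyset$, the output $\hat{\mathcal A}$ would be independent of $\omega$, and $\mathbb E|\hat{\mathcal A}\cap\omega|\le k/D$. By Markov's inequality and (7), in the actual experiment $|\hat{\mathcal A}\cap\omega|<4k/D$ with probability at least $3/4-o(1)$. Averaging over $(\Sigma,\omega)$, some pair with $\Sigma\succeq I$ satisfies all of (i)–(iii). ∎

**Proof [Theorem 9]** Apply Proposition 8 with $D=\lceil130/\alpha\rceil$, $a=r=0$, $b=1/D$ and $\delta=1/2$. Then $h\le CD^2\log^2n$, so pilots of length $c\alpha^2n/\log^2n$ are covered. By (i), $\Sigma\in\mathcal C(n,2)$. By (ii),

$$\mathrm{OPT}\ge\mathrm{MI}(\omega)\ge k(1/64-\eta)\ge k/65.$$

Since $\Omega\preceq I$, every location satisfies $\mathrm{MI}(\{y\})\le\frac12\log\Sigma_{yy}$. This is at most $\frac12\log2$ on $\omega$, and at most $1/(2D)$ outside $\mathcal J$. On $\mathcal J\setminus\omega$, (ii) gives $\mathrm{MI}(\{y\})\le1/(4D)+\eta\le1/(2D)$. By submodularity, on the event in (iii),

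$$\mathrm{MI}(\hat{\mathcal A})\le\sum_{y\in\hat{\mathcal A}}\mathrm{MI}(\{y\})\le\frac k{2D}+\frac{4k}D\cdot\frac{\log2}2\le\frac{2k}D\le\alpha\,\mathrm{OPT}.\qquad∎$$

**Proof [Theorem 10]** (a) Predicting $\mathcal X_y$ by the average reading of its $r$ neighbors has mean squared error at most $1+2/r$. The neighbors lie in $\mathcal U$. So for $\mathcal A\subseteq\mathcal S$, the conditional covariance $(\Omega_{\mathcal{AA}})^{-1}\succeq I$ has diagonal entries at most $1+2/r$. For $|\mathcal A|=k$, Hadamard's inequality gives

$$0\le\tfrac12\log\det\Sigma_{\mathcal{AA}}-\mathrm{MI}(\mathcal A)\le k/r\le k\varepsilon/2.$$

It therefore suffices to optimize entropy within $k\varepsilon/2$, which Proposition 2(a) allows.

(b) Put $\tilde\varepsilon=(r+1)\varepsilon\le1/256$. Apply Proposition 8 with $\mathcal S=\mathcal J$, $D=8$, $b=B-1$ and

$$a=\tfrac18\log\frac1{256\tilde\varepsilon}\ge0.$$

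Its size condition holds because $k(r+1)\le k/\varepsilon\le n^{1-\gamma}$. Since $1+8a^2\le e^{4a}$, we have $\Delta\ge e^{-8a}/(64(r+1))=4\varepsilon$. Also, $\eta\le\varepsilon n^{-\gamma/2}\log^2n<\varepsilon/2$ for large $n$.

With probability at least $0.7$, the rule misses more than half of $\omega$. In that case (ii) gives

$$\mathrm{OPT}-\mathrm{MI}(\hat{\mathcal A})\ge k\Delta/2-2k\eta>k\varepsilon.$$

Hence the pilot complexity exceeds $(1-\delta)N$.

Since $\log(1/\tilde\varepsilon)=8a+\log256$, we have $a^2+1/8\ge c\log^2(1/\tilde\varepsilon)$. Therefore

$$h\le\left\lceil\frac1{B-1}+\frac{C\log^2n}{\delta^2B\log^2(1/\tilde\varepsilon)}\right\rceil.\tag{10}$$

Taking $\delta=1/2$ gives the stated bound.

Finally, let $r\ge1$, $\mathcal A\subset\mathcal S$ and $y\in\mathcal S\setminus\mathcal A$. Let $\tilde{\mathcal A}\subseteq\mathcal U$ contain one twin of each element of $\mathcal A$. As in the proof of Lemma 5 of Krause et al. (2008),

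$$\operatorname{Var}(\mathcal X_y\mid\mathcal X_{\mathcal A})=\operatorname{Var}(\mathcal X_y\mid\mathcal X_{\tilde{\mathcal A}})\ge\operatorname{Var}(\mathcal X_y\mid\mathcal X_{\mathcal V\setminus(\mathcal A\cup y)}).$$

The marginal gain of $y$ is half the logarithm of the ratio of the outer terms, so it is nonnegative. ∎

**Proof [Theorem 3]** The lower bound is Theorem 10(b) with $r=0$.

For the upper bound, the value of $m$ in Theorem 6 is $O_\gamma(n\rho)$. If $m\le n$, then Theorem 6 and Lemma 1 give $m^*\le2m=O_\gamma(n\min\{1,\rho\})$. If $m>n$, then $\rho$ is bounded below in terms of $\gamma$. In that case we use $m^*\le n+\nu=(1+o(1))n$, which always holds by Proposition 2 and Lemma 1.

Now suppose that $\rho\to\infty$. Since $\log(1/\varepsilon)\le\log n$, we also have $B\to\infty$. For each fixed $\delta$, (10) with $r=0$ eventually gives $h=1$. Hence $m^*>(1-\delta)(n-8k)$ for large $n$. As $\delta$ is arbitrary and $k=o(n)$, we conclude that $m^*=(1+o(1))n$. ∎
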